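# Corruption meets Competition: Sharp Spillover Laws for Matching Markets with Prospect-Theoretic Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisetty and Ghosh analyze bandit learning in matching markets where players rank arms by cumulative prospect theory (CPT) and rewards may be corrupted. We ask how much a player with clean rewards can lose when the CPT values of the *other* players are raised by at most $\zeta$. We answer this for a random market with $N\to\infty$ players and $K\approx N/\rho$ arms. For small $\zeta$ the worst-case loss is asymptotically exponential, and we find its mean up to a factor $1+o(1)$, uniformly in $\rho\in(0,1]$. The mean is $\zeta N/(K-N)$ when spare arms are plentiful. As they become scarce, it crosses over along an explicit sine-squared curve to $\frac{3}{2\pi^2}\zeta\log^2(\lambda/\zeta)$, where $\lambda=\log\frac1{1-\rho}$. In a balanced market it reaches $1/\log(1/\zeta)$. An explicit attack inflicts this loss, per round, on every learning algorithm that converges to stable matchings.

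## 1 Introduction

Platforms that match workers to jobs learn preferences from feedback, and feedback can be manipulated. Wu et al. [2] study this problem for risk-neutral players. Kunisetty and Ghosh [1] extend it to players who weight probabilities as in CPT [3]. Both papers bound regret through the corruption budget $C$ and the smallest preference gap $\Delta$ in the market. In a large market $\Delta$ tends to zero, so these bounds become vacuous once corruption arrives at any constant rate.

Corruption in a market can also hurt players whose own feedback is clean. Suppose that two arms both prefer $p_2$ to $p_1$, and that $p_2$ is nearly indifferent between them. A tiny change in the rewards of $p_2$ then decides which arm $p_1$ receives. This example is contrived, and it leaves open what happens in a typical market.

> *How much can a small corruption of the other players' rewards cost an uncorrupted player in a large random market?*

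We show that the answer depends on the fraction of spare arms, and we determine it with the sharp constant.

### 1.1 Summary of Contributions

Call the largest loss that the adversary can inflict on a fixed clean player the *spillover*. Theorem 1 gives its exact limit law in a balanced market, for every perturbation size $\zeta$. Theorem 2 gives its law as $\zeta\to0$ for all ratios $N/K$ at once. To our knowledge both results are new even for risk-neutral players.

The lower bounds come from an attack that promotes a single arm for each corrupted player (Section 4). It harms the target in every stable matching of the corrupted market. The upper bounds hold for all perturbations and all stable matchings.

Theorem 3 converts spillover into regret. For the Tversky–Kahneman weight with exponent $\gamma$, corruption at a small rate $c$ costs the clean player an amount of order $c^\gamma N/(K-N)$ per round when $N/K$ is fixed below one. When $K=N$ it costs about $1/(\gamma\log(1/c))$.

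#### 1.1.1 Technical Challenges

The adversary sees the whole market before acting, so the perturbed preferences are no longer random and the usual deferred-decision analysis fails. The attack is not local either, because the target must be rejected by a constant fraction of all arms.

We show that the non-local part amounts to one additive constraint, which says that $N$ players can occupy only $N$ arms. The rest is a min-plus recursion on a random tree. We rewrite it as a first-passage problem and solve it by comparison with stable subordinators.

## 2 Formulation

### 2.1 Market Model with CPT Values

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge N$. Each arm ranks the players strictly. In every round each player proposes to one arm, and each arm accepts its best proposer. If $a_j$ accepts $p_i$, she receives an independent reward $Y_{ij}\sim F_{ij}$, whose CPT value is
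$$\mu_{ij}=\int_0^\infty w\big(\mathbb P(Y_{ij}>y)\big)\,dy .$$

A matching is *stable* if no player and arm prefer each other to their partners. Being unmatched is worst, so a stable matching matches every player. Let $m^*$ be the player-optimal stable matching [4]. As in [1], the regret $\mathrm{Reg}_1(T)$ is $T\mu_{1,m_1^*}$ minus the total value of the arms that accept $p_1$ in $T$ rounds.

**Assumption 1.** The weight $w$ is nondecreasing, with $w(0)=0$, $w(1)=1$ and $|w(x)-w(y)|\le L|x-y|^\alpha$ for some $\alpha\in(0,1]$. True rewards lie in $[0,M/2]$ and observed rewards lie in $[0,M]$.

**Assumption 2 (random market).** We have $K=\lceil N/\rho\rceil$ for a fixed $\rho\in(0,1]$. The values $\mu_{ij}$ are uniform on $[0,1]$, the arms' rankings are uniformly random, and all of these are independent.

For example, each arm may pay a prize with a fixed probability $q$, with prizes uniform on $[0,1/w(q)]$. We call $U_{ij}=1-\mu_{ij}$ the *cost* of the pair.

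### 2.2 Spillover

Fix $\zeta\in(0,1)$. A *$\zeta$-perturbation* is a matrix $\hat\mu$ with distinct entries in each row such that:

- $\hat\mu_{1j}=\mu_{1j}$ for all $j$;
- for each $i\ne1$, the differences $\hat\mu_{ij}-\mu_{ij}$ lie in an interval of length $\zeta$.

Shifting a row does not change preferences, so the interval may be taken to be $[0,\zeta]$. Define
$$\underline D(\zeta)=\max_{\hat\mu}\min_{m}\,(\mu_{1,m_1^*}-\mu_{1,m_1}),\qquad \overline D(\zeta)=\max_{\hat\mu}\max_{m}\,(\mu_{1,m_1^*}-\mu_{1,m_1}),$$
where $m$ ranges over the matchings that are stable for $\hat\mu$. In $\underline D$ the platform chooses the stable matching, and in $\overline D$ the adversary does. Below, $D$ denotes either quantity.

## 3 Spillover in Large Markets

Assumption 2 is in force in Sections 3 and 4.

### 3.1 Balanced Markets

**Theorem 1.** Let $K=N$, and let $a_\zeta$ be the unique positive solution of $a\,e^{-(1-\zeta)/a}=\zeta$. For every $x\in(0,1)$,
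$$\lim_{N\to\infty}\mathbb P\big(D(\zeta)>x\big)=e^{-x/a_\zeta}.$$
Moreover, $a_\zeta\sim1/\log(1/\zeta)$ as $\zeta\to0$.

The proof is in Appendix C.

**Remark 1.** For $\zeta=10^{-6}$ we have $a_\zeta\approx0.088$. Thus, in the limit, changes in the sixth decimal place of other players' values can take about 9% of the target's value.

### 3.2 Markets with Spare Arms

For $\rho<1$ define
$$\lambda=\log\frac1{1-\rho},\qquad \Lambda=\log\frac{\lambda}{\rho\zeta},\qquad \Psi(t)=\frac1{1-\rho}\,\sin^2\!\Big(\min\Big\{\frac\pi2,\ \frac{\sqrt{6(1-\rho)}}{2\pi}\,t\Big\}\Big),$$
and
$$\sigma=\rho\,\min\Big\{\zeta\,\Psi(\Lambda),\ \frac1{\log(1/\zeta)}\Big\}.$$
For $\rho=1$ put $\lambda=\infty$ and $\sigma=1/\log(1/\zeta)$.

**Theorem 2.** For every $u>0$,
$$\lim_{\zeta\to0}\ \sup_{\rho\in(0,1]}\ \limsup_{N\to\infty}\ \big|\mathbb P\big(D(\zeta)>u\sigma\big)-e^{-u}\big|=0 .$$

The proof is in Appendix D.

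**Remark 2.** For small $\zeta$, the amplification $\sigma/\zeta$ equals $\rho/(1-\rho)\approx N/(K-N)$ whenever $(1-\rho)\Lambda^2\ge\pi^4/6$. It exceeds one once $K<2N$. When $(1-\rho)\Lambda^2\to0$, we have instead
$$\sigma\sim\min\Big\{\frac{3}{2\pi^2}\,\zeta\Lambda^2,\ \frac1{\log(1/\zeta)}\Big\}.$$
So even a fraction $1-\rho=\zeta^{100}$ of spare arms lowers the spillover from $1/\log(1/\zeta)$ to order $\zeta\log^2(1/\zeta)$.

## 4 An Asymptotically Optimal Attack

### 4.1 A Min-Plus Recursion

Suppose the adversary wants a player to propose to an arm of cost $U$. It promotes that arm by $\zeta$. It must then have her rejected by every arm of cost below $x=(U-\zeta)^+$, so all those arms must be occupied.

Let $\ell(x)=-\log(1-x)$. Several such demands leave a fraction of about $\exp(-\sum_i\ell(x_i))$ of the arms unconstrained. This fraction must be at least $1-\rho=e^{-\lambda}$. Hence $\ell(x)$ acts as a price and $\lambda$ as a budget.

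To compute prices, consider the following random tree, rooted at a player.

- For every $r\ge1$, each player has a Poisson$(1/\rho)$ number of child arms *of rank $r$*. These are the arms that rank her $r$-th.
- An arm of rank $r$ has $r-1$ child players, namely those it ranks higher.
- Every edge carries an independent uniform cost.

For a non-root player $p$ whose parent edge has cost $U$, put $x_p=(U-\zeta)^+$. Define prices by
$$W(a)=\min_{p\text{ child of }a}W(p),\qquad W(p)=\ell(x_p)+\sum_{a\text{ child of }p:\ U_{pa}<x_p}W(a),\tag{1}$$
with $\min\emptyset=\infty$. Cut the tree at the players of generation $k+1$. The *plus boundary* gives these players price $0$. The *minus boundary* gives them price $0$ if $x_p=0$ and price $\infty$ otherwise.

Suppose the players of one generation have price distribution function $G\ge\zeta$. An arm of rank $r$ above them has price greater than $z$ with probability $(1-G(z))^{r-1}$. Summing over $r$ shows that the sum in (1), as a function of $x_p$, is a compound Poisson process $S_G$. Its jumps lie in $(0,\infty]$, and those larger than $z$ occur at rate $1/(\rho G(z))$. Put
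$$\tau_G(z)=\sup\{x\in[0,1):\ell(x)+S_G(x)\le z\},\qquad (\Phi G)(z)=\zeta+\mathbb E\min\{\tau_G(z),1-\zeta\}.$$

Then $\Phi G$ is the price distribution function one generation up. For the first generation it is therefore $G_k^\pm=\Phi^kG_0^\pm$, where $G_0^+\equiv1$ and $G_0^-\equiv\zeta$. Values at $z=\infty$ are understood as limits.

### 4.2 Algorithm: Layered Blocking

Let $R=\lceil\log^2N\rceil$, and let $H$ be the graph that joins each arm to its top $R$ players.

**Algorithm 1** (input: target cost $x$ and depth $k$).

1. Grow the tree of Section 4.1 from $p_1$ inside $H$. Compute (1) with the minus boundary.
2. Set $I=\{p_1\}$ and $x_{p_1}=x$. For each $p\in I$ and each child arm $a$ with $U_{pa}<x_p$, add the cheapest child of $a$ to $I$ and assign her to $a$. Repeat down the tree.
3. Let $J$ be the set of all arms $a$ in the market with $U_{pa}<x_p$ for some $p\in I$. Assign to each $a\in J$ a distinct *filler*. This is a player outside $I$ who is in the top $R$ of $a$ and has cost at most $\zeta$ for $a$.
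4. Raise the value of every assigned pair by $\zeta$.

**Proposition 1.** Fix $\zeta,\rho,k$ and $x\in(0,1)$. Let $0<z_-<\lambda$. Let $z_+>\lambda$ if $\rho<1$, and $z_+=\infty$ if $\rho=1$. Then $X=D(\zeta)+U_{1,m_1^*}$ satisfies
$$\mathbb P\big(\tau_{G_k^-}(z_-)>x\big)\le\liminf_N\mathbb P(X\ge x)\le\limsup_N\mathbb P(X\ge x)\le\mathbb P\big(\tau_{G_k^+}(z_+)\ge x\big).$$
Algorithm 1 achieves the lower bound.

The proof is in Appendix B.

## 5 Consequences for CPT Regret

As in [1], a player's corruption is the sum over rounds of the largest change made to any of her rewards.

Call an algorithm *consistent* if it plays a stable matching in all but $o(T)$ rounds in expectation, in every uncorrupted market with rewards in $[0,M]$ and strict preferences. The algorithm CPT-ETGS of [1] is an example.

Call an adversary *stationary of rate $c$* if it spares $p_1$ and replaces each other $F_{ij}$ by a fixed law within Wasserstein-1 distance $c$, keeping preferences strict.

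**Theorem 3.** Fix a market satisfying Assumption 1. Let $c\le M$ be such that
$$\zeta_-=\frac M2\,w\Big(\frac c{2M}\Big)\qquad\text{and}\qquad\zeta_+=2LM^{1-\alpha}c^\alpha$$
lie in $(0,1)$. Every consistent algorithm satisfies the following.

(a) Some adversary that spares $p_1$ and spends at most $cT$ on each other player forces $\liminf_T\mathbb E[\mathrm{Reg}_1(T)]/T\ge\underline D(\zeta_-)$.

(b) Against every stationary adversary of rate $c$, we have $\limsup_T\mathbb E[\mathrm{Reg}_1(T)]/T\le\overline D(\zeta_+)$.

The proof is in Appendix E.

**Remark 3.** The weight enters through the conversion of $c$ into $\zeta$. For a monotone Tversky–Kahneman weight with exponent $\gamma\le1$, both $\zeta_-$ and $\zeta_+$ are of order $c^\gamma$. Let $T\to\infty$, then $N\to\infty$, then $c\to0$. For fixed $\rho<1$, both regret bounds have order $c^\gamma\rho/(1-\rho)$. For $\rho=1$, both are asymptotically exponential with the same mean $1/(\gamma\log(1/c))$.

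## 6 Conclusion

Stability passes corruption on to players whose own data are clean, and spare arms limit the amount. We have determined this effect sharply for large random markets. Our results take $N\to\infty$ first and give no useful rate in $N$. We expect very slow convergence in the balanced case. The regime where $\zeta$ shrinks with $N$ remains open, as does the case of correlated rankings.

## Appendix A. Additional Related Work

*Random markets.* The effect of imbalance on uncorrupted random markets is studied in [5, 6]. Pittel and Rudov [7] study random markets in which matchings need only be stable up to a switching cost, a relaxation close to ours. Our question concerns the worst outcome for one designated player.

*Perturbed preferences.* Experiments in [8] find that one adversarial swap usually destabilizes the Gale–Shapley matching. Experiments in [9] find that a few random changes can force many new pairs. Random resampling is analyzed in [10] for markets where both sides share the same edge costs.

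*Methods.* Passing to a random tree is the objective method [11], used for stable matchings in [10, 12]. Recursion (1) is a relative of Pemantle's min-plus tree, where the logarithm of the root value grows like the square root of the depth [13]. Our squared logarithm is an analogue of that law. The idea of simulating another instance by corruption appears in [14]. Wasserstein bounds for CPT values appear in [15].

## Appendix B. Proof of Proposition 1

We work on the events of Lemmas 1–3 below, which have probability $1-o(1)$.

**Upper bound.** Let $m$ be stable for some $\zeta$-perturbation. Put $e_1=U_{1,m_1}$, and $e_i=(U_{i,m_i}-\zeta)^+$ for $i\ne1$. If $U_{ij}<e_i$, then $p_i$ prefers $a_j$ to her partner even after the perturbation. Stability gives
$$U_{ij}<e_i\ \Longrightarrow\ a_j\text{ is matched to a player it ranks above }p_i.\tag{2}$$

Let $I_0$ be the set of players in the tree of Lemma 1. By (2), each of the $K-N$ unmatched arms has $U_{ij}\ge e_i$ for all $i\in I_0$. For $\rho<1$, Lemma 2 then gives
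$$\sum_{i\in I_0}\ell(e_i)\le\lambda+o(1)\le z_+ .$$
For $\rho=1$ we only use that this sum is finite.

Take the plus boundary. We claim that a player matched to her parent arm has price at most the sum of $\ell(e_i)$ over her subtree. This is trivial at the boundary. Elsewhere, such a player $p_i$ has $x_{p_i}=e_i$. By (2), every arm in her sum in (1) is matched to one of its own children, so the claim follows by induction.

The same step at the root gives
$$\ell(e_1)+\sum_{a:\,U_{1a}<e_1}W(a)\le\sum_{i\in I_0}\ell(e_i).$$
Hence $e_1\le\tau_{G_k^+}(z_+)$, simultaneously for all perturbations and all $m$.

**Lower bound.** Take the minus boundary and suppose that $\tau_{G_k^-}(z_-)>x$ at the root. Then step 2 of Algorithm 1 succeeds, the boundary players in $I$ have $x_p=0$, and $\sum_{p\in I}\ell(x_p)\le z_-$. Since $1-e^{-z_-}<\rho$, Lemma 2 gives
$$|J|\le K\big(1-e^{-z_-}+o(1)\big)\le(1-\varepsilon)N$$
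for a fixed $\varepsilon>0$.

The players in $I$ and their assigned arms form a subtree of $H$ in which every arm has degree two. The surrounding ball is acyclic, so no arm has more than two members of $I$ in its top $R$. Lemma 3 therefore supplies the fillers. The perturbed values are almost surely distinct.

Let $m$ be any stable matching after step 4. We claim that if $p$ is assigned to $a$, then $a$ is matched to $p$ or to someone it ranks higher. By stability, it suffices to show that $p$ is not matched to an arm she prefers to $a$.

For fillers and for players with $x_p=0$, the arm $a$ is the first choice, so the claim holds. For the other members of $I$ we use induction from the leaves. The arms that $p$ prefers to $a$ are those $a'$ with $U_{pa'}<x_p$, and there are two cases.

- If $p$ is in the top $R$ of $a'$, then $a'$ is a child of $p$. Step 2 assigned to it a higher-ranked player of the next generation.
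- Otherwise the filler of $a'$ ranks above $p$.

In both cases $a'$ is matched to someone it ranks above $p$, which proves the claim. The same two cases exclude $p_1$ from every arm of cost below $x$. Thus $U_{1,m_1}\ge x$. ∎

**Lemma 1.** With probability $1-o(1)$, the ball of radius $2k+3$ around $p_1$ in $H$ is acyclic and has at most $N^{1/4}$ vertices. Moreover, the tree grown from $p_1$ in $H$ can be coupled with the tree of Section 4.1 so that, with probability $1-o(1)$:

- the two agree up to generation $k+1$, once arms of rank greater than $R$ are deleted with their descendants;
- this deletion changes no remaining price, for either boundary.

*Proof.* Explore the ball in breadth-first order. Its expected size is polylogarithmic in $N$, so by Markov's inequality its size is polylogarithmic with probability $1-o(1)$. Each step meets an earlier vertex with probability $\mathrm{polylog}(N)/N$.

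The numbers of unexplored arms that give a new player the ranks $1,\dots,R$ are multinomial. There are $K-O(\mathrm{polylog}\,N)$ trials, and each cell has probability $1/(N-O(\mathrm{polylog}\,N))$. This vector is within total variation $\mathrm{polylog}(N)/N$ of independent Poisson$(1/\rho)$ variables. Costs are independent of rankings, so summing these errors gives the coupling.

An arm has price zero if one of its children has cost at most $\zeta$. For each retained player, the expected number of deleted child arms with no such child is $\rho^{-1}\sum_{r>R}(1-\zeta)^{r-1}=e^{-\Omega(R)}$. A union bound completes the proof. ∎

**Lemma 2.** With probability $1-o(1)$, every set $I$ of at most $N^{1/4}$ players and every $x\in[0,1]^I$ satisfy
$$\Big|\frac1K\#\{j:U_{ij}\ge x_i\ \ \forall i\in I\}-\prod_{i\in I}(1-x_i)\Big|\le2N^{-1/4}.$$

*Proof.* For fixed $I$ and $x$, Hoeffding's inequality bounds the probability of a deviation above $N^{-1/4}$ by $2e^{-2\sqrt N}$. There are $\exp(O(N^{1/4}\log N))$ choices in which every $x_i$ is a multiple of $1/N$. Rounding up or down changes the product by at most $|I|/N$, and the count is monotone in $x$. ∎

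**Lemma 3.** Fix $\varepsilon>0$. With probability $1-o(1)$, distinct fillers exist for every set $J$ of at most $(1-\varepsilon)N$ arms and every set $I$ with at most two members in each arm's top $R$.

*Proof.* Call a player *eligible* for an arm if she is in its top $R$ and has cost at most $\zeta$ for it. Suppose the conclusion fails. By Hall's theorem there are $n$ arms and a set $P$ of $n$ players, with $1\le n\le(1-\varepsilon)N$, such that each of these arms has at most two eligible players outside $P$.

Fix $P$ and an arm, and reveal its top $R$ players in order. Each is eligible and outside $P$ with conditional probability at least $\zeta\varepsilon/2$. So the arm has the stated property with probability $e^{-\Omega(R)}$. Arms are independent, and the union bound is $\sum_{n\ge1}(KNe^{-\Omega(R)})^n=o(1)$. ∎

## Appendix C. Proof of Theorem 1

We first allow any $\rho$. The variable $\tau_G(\infty)$ is the minimum of $1$ and the time of the first infinite jump. That time is exponential with mean $\rho G(\infty)$. Hence $a_k^\pm=G_k^\pm(\infty)$ satisfies
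$$a_{k+1}^\pm=f(\rho a_k^\pm),\qquad f(a)=\zeta+a\big(1-e^{-(1-\zeta)/a}\big).$$

The map $f$ is continuous and increasing. The difference $f(a)-a=\zeta-ae^{-(1-\zeta)/a}$ is strictly decreasing, with unique zero $a_\zeta$. So the iterates of $f$ converge to $a_\zeta$ from any positive start. Thus $a_k^\pm\to a_\zeta$ when $\rho=1$, and for every $\rho$,
$$\limsup_k G_k^+(\infty)\le a_\zeta.\tag{3}$$
The identity $(1-\zeta)/a_\zeta+\log(1/a_\zeta)=\log(1/\zeta)$ gives $a_\zeta\sim1/\log(1/\zeta)$.

The true values are a $\zeta'$-perturbation for every $\zeta'>0$. Proposition 1 and (3) therefore give $\limsup_N\mathbb P(U_{1,m_1^*}\ge x)\le e^{-x/a_{\zeta'}}$. Letting $\zeta'\to0$ shows that, for every $\rho$,
$$U_{1,m_1^*}\to0\quad\text{in probability}.\tag{4}$$

Now take $\rho=1$ in Proposition 1. Let $z_-\to\infty$ and then $k\to\infty$. Both bounds tend to $e^{-x/a_\zeta}$, and (4) completes the proof. ∎

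## Appendix D. Proof of Theorem 2

Theorem 1 covers $\rho=1$, so let $\eta=1-\rho>0$. In this appendix, asymptotic notation refers to $\zeta\to0$ and is uniform in $\rho$ and in the variables $t,\kappa$ below. Since $\lambda\ge\rho$, we have $\Lambda\ge\log(1/\zeta)\to\infty$.

Write $z=\rho\zeta e^t$, so that $z=\lambda$ corresponds to $t=\Lambda$. Put
$$\delta=\Lambda^{-3},\qquad h=\log\delta^{-4}=12\log\Lambda,\qquad \chi(\theta)=\frac{\sin\pi\theta}{\pi\theta},\qquad\chi(0)=1.$$
For $0<a\le1/\eta$, define the decreasing function $\vartheta(a)\ge0$ by
$$\eta+\frac{\pi^2}{6}\vartheta(a)^2=\frac1a.\tag{5}$$

Differentiation gives $\Psi'=\Psi\,\vartheta(\Psi)$ for $t>0$. The function $\sqrt\Psi$ is concave, nondecreasing and zero at $0$. Hence $\Psi$ is log-concave, $\Psi'(t)/\Psi(t)\le2/t$, and $\Psi(\Lambda+o(\Lambda))\sim\Psi(\Lambda)$. We also have
$$\min\{1/\eta,\ 6t^2/\pi^4\}\le\Psi(t)\le3t^2/(2\pi^2).$$

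**Upper bound.** For $t\le\Lambda+1$ let $B(t)=\Psi(\sqrt\Lambda+\max\{t,-h\})$. For small $\zeta$ we have $1+\rho\le B\le\Lambda^2$. Suppose that $G(z)\le\kappa\zeta B(t)$ on this range.

If $t\le0$, then $\ell(x)\ge x$ gives $\tau_G(z)\le z$. So $\Phi G(z)\le\zeta+z\le\zeta B(t)$.

If $0\le t\le\Lambda+1$, put $\theta=\vartheta(B(t))\le2/\sqrt\Lambda$ and $b=\kappa\rho\zeta B(t)$. Log-concavity gives $B(t')\le B(t)e^{-\theta(t-t')}$ for $t'\in[t-h,t]$, so Lemma 4(i) below applies. By (5),
$$1-\rho\chi(\theta)=\eta\chi(\theta)+1-\chi(\theta)=\big(1-O(\theta^2)\big)\Big(\eta+\frac{\pi^2\theta^2}6\Big)=\frac{1-o(1)}{B(t)}.$$
Since $\delta B(t)=o(1)$, there is a constant $\kappa_+=1+o(1)$ with $\kappa_+\ge1$ such that
$$\Phi G(z)\le\zeta+\kappa\zeta B(t)\big(\rho\chi(\theta)+5\delta\big)\le\zeta\big(\kappa B(t)+1-\kappa/\kappa_+\big).$$

So if $\kappa\ge\kappa_+$, one application of $\Phi$ lets us replace $\kappa$ by $\kappa+(1-\kappa/\kappa_+)/\Lambda^2$. For $G_0^+$ we may start from $\kappa=1/\zeta$, and the successive constants decrease to $\kappa_+$. Together with (3), this shows that for large $k$,
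$$\rho G_k^+(e\lambda)\le(1+o(1))\,\sigma .$$

The time $\tau_{G_k^+}(e\lambda)$ is at most the time of the first jump larger than $e\lambda$, which is exponential with mean $\rho G_k^+(e\lambda)$. Proposition 1 with $z_+=e\lambda$, together with (4), gives
$$\limsup_N\mathbb P(D>u\sigma)\le e^{-u}+o(1).$$

**Lower bound.** Put
$$t_0=14\log\Lambda,\qquad\theta_0=\frac1{\log^2\Lambda},\qquad A_*=\min\Big\{\Psi(\Lambda),\ \frac{1-\zeta}{\zeta\log(1/\zeta)}\Big\}\in[1,\Lambda^2].$$
Let $A(t)=1$ for $t\le t_0$. After $t_0$, let $A$ grow according to $A'=A\min\{\theta_0,\vartheta(A)\}$ until it reaches $A_*$, and then stay constant. It reaches a level $a\in[1,A_*]$ by time
$$t_0+\int_1^a\Big(\frac1{y\theta_0}+\frac1{y\vartheta(y)}\Big)dy\ \le\ t_0+2\log^3\Lambda+\min\{t:\Psi(t)=a\}.$$
Hence $A(\Lambda-1)\sim A_*$, and so $\rho\zeta A(\Lambda-1)\sim\sigma$.

Suppose that $G(z)\ge\kappa\zeta A(t)$ everywhere, with $0<\kappa\le1$. For $t\ge t_0$ put
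$$\theta=\min\{\theta_0,\vartheta(A(t-h))\},\qquad b=\kappa\rho\zeta A(t).$$
On $[t-h,t]$ we have $A'/A\le\theta$, which gives the power-law hypothesis of Lemma 4(ii). Its other hypotheses follow from the choices of $t_0$ and $A_*$. By (5),
$$\rho\chi(\theta)\ge1-\eta-\frac{\pi^2\theta^2}6\ge1-\frac1{A(t-h)}\ge1-\frac{e^{h\theta_0}}{A(t)}.$$

Both $h\theta_0$ and $A_*(2\delta+\zeta)$ are $o(1)$. So there is a constant $\kappa_-=1-o(1)$ with $\kappa_-\le1$ such that
$$\Phi G(z)\ge\zeta+\kappa\zeta A(t)\big(\rho\chi(\theta)-2\delta-\zeta\big)\ge\zeta\big(\kappa A(t)+1-\kappa/\kappa_-\big).$$
The final bound also holds for $t\le t_0$, because $\Phi G\ge\zeta$.

So if $\kappa\le\kappa_-$, one application of $\Phi$ lets us replace $\kappa$ by $\kappa+(1-\kappa/\kappa_-)/\Lambda^2$. For $G_0^-$ we may start from $\kappa=\Lambda^{-2}$, and the successive constants increase to $\kappa_-$.

For large $k$, apply Lemma 4(ii) once more to $G_k^-$ at $t=\Lambda-1$. Here $b\sim\sigma$ and $\chi(\theta)=1-o(1)$. We obtain an exponential variable $E$ of mean $b$ with
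$$\mathbb E\big(E-\tau_{G_k^-}(\lambda/e)\big)^+=o(\sigma).$$
Markov's inequality, Proposition 1 with $z_-=\lambda/e$, and (4) now give
$$\liminf_N\mathbb P(D>u\sigma)\ge e^{-u}-o(1).\qquad∎$$

**Lemma 4.** Let $G\ge\zeta$ be a price distribution function. Let $b,z>0$, $\theta\in[0,\frac12]$, $\delta\in(0,\frac14]$ and $\zeta\le\frac12$. Write $\tau=\tau_G(z)$.

(i) If $\rho G(s)\le b(s/z)^\theta$ for all $s\in[\delta^4z,z]$, then $\mathbb E\tau\le b(\chi(\theta)+5\delta)$.

(ii) Suppose that $\rho G(s)\ge b(s/z)^\theta$ for all $s\in[\delta^4z,z]$, and that
$$\delta^4z\ge2\rho\zeta\log\frac1\zeta,\qquad b\le\min\Big\{\frac{\rho\zeta}\delta,\ \frac{1-\zeta}{\log(1/\zeta)}\Big\}.$$
Then $\tau$ can be coupled with an exponential variable $E$ of mean $b$ so that
$$\mathbb E\min\{\tau,E,1-\zeta\}\ge b\big(\chi(\theta)-2\delta-\zeta\big).$$

*Proof.* Let $\tilde S$ be the stable subordinator whose jumps larger than $s$ occur at rate $b^{-1}(z/s)^\theta$. For $\theta=0$ it simply jumps to $\infty$ at rate $1/b$. Let $\tilde\tau(y)$ be its first passage time above $y$.

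The Laplace exponent of $\tilde S$ is $q\mapsto b^{-1}\Gamma(1-\theta)(zq)^\theta$. The Laplace–Stieltjes transform of $y\mapsto\mathbb E\tilde\tau(y)$ is the reciprocal of this exponent [16, Ch. III]. Therefore
$$\mathbb E\tilde\tau(y)=\frac{b\,(y/z)^\theta}{\Gamma(1-\theta)\Gamma(1+\theta)}=b\,(y/z)^\theta\chi(\theta).\tag{6}$$

Call a jump *large* if it exceeds $\delta^4z$, and *small* otherwise. Suppose that one process has the smaller jump-rate tail on $[\delta^4z,z]$. Generate both processes from one planar Poisson process by inverting their tails. Each large jump of the first process then coincides with a jump of the second that is at least as big, or bigger than $z$. Resample the small jumps of the first process independently of everything else. This preserves both laws.

(i) Apply the coupling with $\tilde S$ as the first process. Before time $\tau$, its large jumps total at most $z$. Its small jumps accumulate at mean rate at most
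$$\int_0^{\delta^4z}b^{-1}(z/s)^\theta\,ds\le2z\delta^2/b .$$
Given $\tau$, they exceed $\delta z$ by time $\tau$ with probability at most $2\delta\tau/b$. If they do not, then $\tau\le\tilde\tau((1+\delta)z)$.

Since $\tau$ is dominated by an exponential variable of mean $\rho G(z)\le b$, we have $\mathbb E\tau^2\le2b^2$. Thus (6) gives $\mathbb E\tau\le b(\chi(\theta)+\delta)+4\delta b$.

(ii) Apply the coupling with $S_G$ as the first process. Let $E$ be the time of the first jump of $\tilde S$ above $z$, and put
$$V=\min\{\tilde\tau((1-\delta)z),\ 1-\zeta\}\le E.$$
We have $\mathbb E(E-1+\zeta)^+=be^{-(1-\zeta)/b}\le b\zeta$. So (6) gives $\mathbb EV\ge b(\chi(\theta)-\delta-\zeta)$.

Before time $V$, the large jumps of $S_G$ total at most $(1-\delta)z$. Its small jumps occur at rate at most $1/(\rho\zeta)$, and each has size at most $\delta^4z$. By convexity,
$$\ell(V)\le2V\log(1/\zeta)\le V\delta^4z/(\rho\zeta).$$
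Given $V$, the sum of $\ell(V)$ and the small jumps up to time $V$ therefore exceeds $\delta z$ with probability at most $2V\delta^3/(\rho\zeta)$. If it does not, then $\tau\ge V$. Hence
$$\mathbb E\min\{\tau,V\}\ge\mathbb EV-\frac{4b^2\delta^3}{\rho\zeta}\ge\mathbb EV-b\delta.\qquad∎$$

## Appendix E. Proof of Theorem 3

(a) Take a perturbation $\hat\mu$ that attains $\underline D(\zeta_-)$, with increments in $[0,\zeta_-]$. Let $q=c/(2M)$.

Suppose a reward is replaced by $M$ with probability $q$. Its survival function does not decrease anywhere, and it rises from $0$ to $q$ on $[M/2,M)$. So its CPT value rises by at least $\zeta_-$. By continuity, for each pair with $i\ne1$ some replacement probability $q_{ij}\le q$ produces exactly $\hat\mu_{ij}$.

In each round the adversary draws one uniform variable $\xi_i$ for each player $i\ne1$. It replaces the reward of the pair $(i,j)$ when $\xi_i\le q_{ij}$, and it stops if a budget would be exceeded. A player's total corruption is at most $M$ times a Binomial$(T,q)$ variable, so the adversary stops with probability $e^{-\Omega(T)}$.

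Until it stops, the observations are those of an uncorrupted market with values $\hat\mu$. By consistency, the matching is stable for $\hat\mu$ in all but $o(T)$ rounds in expectation. Each such round costs $p_1$ at least $\underline D(\zeta_-)$.

(b) Let $\hat F_{ij}$ be the replacement laws. Hölder continuity and Jensen's inequality give
$$|\hat\mu_{ij}-\mu_{ij}|\le L\int_0^M|\hat F_{ij}(y)-F_{ij}(y)|^\alpha\,dy\le LM^{1-\alpha}c^\alpha .$$
So $\hat\mu$ is a $\zeta_+$-perturbation. By consistency, the matching is stable for $\hat\mu$ in all but $o(T)$ rounds in expectation. Each such round costs $p_1$ at most $\overline D(\zeta_+)$. ∎
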